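# Minimizing the Sum of Three Convex Functions at the Rate of the Best Diagonal Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal rate for minimizing a sum of three convex functions with a linear operator refers to one fixed Euclidean geometry. Giving each coordinate its own step size can improve that rate by an arbitrarily large factor, but the best step sizes depend on the unknown solution. We propose a randomized primal-dual algorithm that attains, up to logarithmic factors, the rate of the best diagonal step sizes in hindsight. It inverts no matrix and needs no horizon, operator norm, or bound on the solution. Consequently, sparse regression is solved at the rate of a method that knows the support, and nonnegative least squares with nonnegative data is solved at an accelerated rate free of conditioning. Every positive definite linear system is solved with $\tilde O(\sqrt{\kappa^\star})$ matrix-vector products, where $\kappa^\star$ is its condition number after optimal diagonal scaling.

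## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^p}\ F(x):=f(x)+g(x)+h(Kx). \tag{P}$$

We assume that it has a solution $x^\star$, with value $F^\star$, and the following structure.

* **(A1)** $f$ is convex and differentiable, and for a known matrix $A$ and all $x,x'$,
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|A(x'-x)\|^2 .$$
* **(A2)** $g(x)=\sum_{i=1}^n g_i(x_i)$ for a partition of $x$ into blocks, with each $g_i$ closed, proper and convex.
* **(A3)** $h(Kx)=\sum_{j=1}^Jh_j(K_jx)$ for a partition of the rows of $K$, with each $h_j$ convex and 1-Lipschitz. Other Lipschitz constants are absorbed into $K_j$.

The functions $g_i$ and $h_j$ are accessed through their proximity operators. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Taking $n=J=1$ and $A=\sqrt{L_f}\,I$ gives the general problem with $L_f$-smooth $f$ and Lipschitz $h$.

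The motivating examples of Ko and Won (2019) have one block per coordinate. In each of them, knowledge of the solution would allow much better step sizes.

**Sparse generalized lasso.** Here $A$ is the design matrix, halved for the logistic loss. A common step size is limited by $\|A\|^2$. If the support $S$ of $x^\star$ were known, only the columns $A_S$ would matter.

**Overlapping group elastic net.** The radius of the dual domain grows with the number of groups. Ideal step sizes would spend nothing on inactive groups and little on small ones.

**PET image reconstruction.** For a nonnegative system matrix, the ideal step size of a pixel is proportional to its unknown intensity.

### 1.1 Primal-dual formulation

By (A3), $\operatorname{dom}h_j^*$ lies in the unit ball, and (P) is the saddle-point problem

$$\min_x\max_y\ f(x)+g(x)+\langle Kx,y\rangle-h^*(y). \tag{PD}$$

Diagonal step sizes are described by $W=\operatorname{diag}(w_iI)$ on the primal side and the inverse of $M=\operatorname{diag}(\mu_jI)$ on the dual side. For a matrix $B$ with a given partition of its rows, define

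$$R_B(u)^2=\inf\Big\{\sum_i\frac{\|u_i\|^2}{w_i}\ :\ w,\mu\ge0,\quad BWB^T\preceq M,\quad\sum_j\mu_j\le1\Big\}, \tag{1}$$

with $0/0=0$. The rows of $A$ form a single block, so for $A$ the constraint is $AWA^T\preceq I$.

### 1.2 Optimal rate of convergence

Place the initial point at the origin. With exact gradients, Ko and Won (2019) attain the rate

$$O\Big(\frac{L_f\Omega_X^2}{N^2}+\frac{L_K\Omega_X\Omega_Y}{N}\Big). \tag{2}$$

In our notation $L_f=\|A\|^2$, $L_K=\|K\|$, $\Omega_Y=\sqrt J$, and $\Omega_X$ is a known bound on the primal domain, at best of order $\|x^\star\|$.

Now rescale the blocks of $x$ by $W^{-1/2}$ and those of $y$ by $M^{1/2}$. The four constants become

$$\|AW^{1/2}\|^2,\qquad \|M^{-1/2}KW^{1/2}\|,\qquad \Big(\sum_j\mu_j\Big)^{1/2},\qquad \Big(\sum_i\|x_i^\star\|^2/w_i\Big)^{1/2}.$$

Minimizing each term of (2) over all rescalings gives

$$O\Big(\frac{R_A(x^\star)^2}{N^2}+\frac{R_K(x^\star)}{N}\Big). \tag{3}$$

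This is the rate we seek. The minimizing rescalings depend on all $n$ unknown numbers $\|x_i^\star\|$, so a grid search would take exponentially many runs.

### 1.3 Contributions

1. We attain (3) up to logarithmic factors, for all $N$ at once, on unbounded domains (Theorem 1). An iteration costs one gradient and polylogarithmically many proximal steps and matrix-vector products.
2. We extend the result to quadratic growth (Corollary 1) and to noisy gradients (Theorem 2).
3. We solve positive definite systems at the rate of optimally diagonally preconditioned conjugate gradients, without computing that preconditioner (Corollary 2).
4. We show that a deterministic method with only black-box access to $f$ cannot attain (3) (Proposition 1).

To our knowledge, the first result is new even when $f$ is quadratic and $g=h=0$.

## 2 Related works

The base splitting for (P) is due to Condat (2013) and Vũ (2013). Chen et al. (2014) obtained (2) for two functions, and Ko and Won (2019) for three. The latter ask for analyses that exploit strong convexity, dispense with the horizon, and select the parameters automatically. Recent accelerated splittings include Sadiev et al. (2026). Automatic selection of *scalar* step sizes has advanced considerably (Kreisler et al., 2024; Lan and Li, 2024; Ji and Lan, 2026), with guarantees in one fixed norm. Pock and Chambolle (2011) construct diagonal step sizes from the entries of $K$, independently of the solution.

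Coordinatewise adaptation starts with AdaGrad (Duchi et al., 2011). The closest accelerated result is that of Ene et al. (2021). It adapts to diagonal smoothness, but its bound involves one radius common to all coordinates. Kunstner et al. (2023) compete with the best diagonal preconditioner up to a factor of order $\sqrt p$, and Gao et al. (2024) do so asymptotically; neither rate is accelerated. Online algorithms adapt to each $|x_i^\star|$ in the $1/\sqrt N$ regime (Streeter and McMahan, 2012; Kempka et al., 2019).

For linear systems, Jambulapati et al. (2023) compute a nearly optimal diagonal scaling with $\tilde O((\kappa^\star)^{3/2})$ products. They also show that Jacobi scaling gives condition number at most $(\kappa^\star)^2$, and that this is tight. The resulting bound for conjugate gradients is $\tilde O(\kappa^\star)$ products. For nonnegative least squares, Diakonikolas et al. (2022) obtain relative accuracy $\varepsilon$ with $\tilde O(p/\sqrt\varepsilon)$ sequential coordinate steps.

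We borrow three devices. The outer iteration is acceleration with smoothing (Nesterov, 2005). Restarting a coordinate once it has earned enough is the reward doubling of Streeter and McMahan (2012). Reweighting by sketched matrix functions is familiar from fast semidefinite programming (Arora and Kale, 2007). The new ingredient is the accounting that connects the last two: the progress made by individual coordinates pays for keeping all step sizes jointly stable.

## 3 Algorithm SF3X

Let $B_{[i]}$ denote the columns of $B$ in primal block $i$. We assume that no such block vanishes in both $A$ and $K$. If $h$ is absent, take $K=0$ and $J=1$. Put

$$B^k=\begin{pmatrix}A\\ kK\end{pmatrix},\qquad S_k=\frac{k(k+1)}2,\qquad\rho_k=\frac2{k+1}.$$

The rows of $A$ form block $0$ of $B^k$, with the fixed weight $\mu_0=1$. The sum $\sum_j\mu_j$ omits this block.

Each primal block has a *credit* $m_i$, a *price* $\pi_i$ and an accumulator $\theta_i$. At all times $w_i$ denotes $m_i/\pi_i$.

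---

**Algorithm 1** Scale-Free Sum-of-3-function Acceleration (SF3X)

**Input:** $\varepsilon_0>0$ and $\delta\in(0,1)$.

**Initialization:** $x^0=0$, $\theta_i=0$, $\mu_j=\varepsilon_0/J$, $m_i=m^0:=\varepsilon_0/(4npJ)$, and $\pi_i=\pi_i^0:=(\varepsilon_0\|A_{[i]}\|_F^2+\|K_{[i]}\|_F^2)/p$.

**for** $k=1,2,\dots$ **do**

1. Set $a_i=w_i\theta_i$ and $x_{md}=(1-\rho_k)x^{k-1}+\rho_ka$.
2. Set $y_j^k=\mathbf{prox}_{\sigma_jh_j^*}(\sigma_jK_jx_{md})$ with $\sigma_j=S_k/\mu_j$, and $v=\nabla f(x_{md})+K^Ty^k$.
3. Write $d_i(t)=[\mathbf{prox}_{tkg_i}(a_i-tkv_i)-a_i]/t$. Set $\tau_i=w_i$ and $I=I_k:=\{i:\|\theta_i+d_i(\tau_i)\|^2>\pi_i\}$.
4. For passes $r=1,2,\dots$:
   * (a) double $m_i$ for $i\in I$, then call Rebalance$(B^{k+1})$;
   * (b) remove from $I$ every $i$ with $\|d_i(\tau_i)\|\le4(r+1)\sqrt{\pi_i}$, and go to step 5 if $I$ is empty;
   * (c) set $\tau_i\leftarrow\max\{\tau_i,\ w_i/(r+1)^2\}$ for $i\in I$.
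5. Set $z_i=a_i+\tau_id_i(\tau_i)$ and $x^k=(1-\rho_k)x^{k-1}+\rho_kz$.
6. Set $\theta_i\leftarrow0$ for $i\in I_k$, and $\theta_i\leftarrow\theta_i+d_i(\tau_i)$ otherwise.

---

Rebalance$(B)$ aims to restore the stability condition

$$\|M^{-1/2}BW^{1/2}\|^2\le\tfrac14. \tag{4}$$

The $\alpha$-quantile of weighted values in $(0,\infty]$ is the least $t$ such that the values at most $t$ carry at least a fraction $\alpha$ of the weight.

---

**Algorithm 2** Rebalance$(B)$, on its $c$-th call

Let $s$ be the least positive odd integer with $2^s\ge p$, and let $b=\lceil50\ln(4(n+J+1))\rceil$. Perform $\lceil512(12s+6+\ln(2c^2/\delta))\rceil$ rounds of the following.

1. Let $G=M^{-1/2}BW^{1/2}$, and draw a standard Gaussian $p\times b$ matrix $Z$. Let $\Xi$ be $G(G^TG)^{(s-1)/2}Z$, scaled to $\|\Xi\|_F=1$. For each row block put $\omega_j=\|\Xi_j\|_F^2$.
2. Put $\gamma_0=\infty$ and $\gamma_j=2^{11}\mu_j/\omega_j$ for $j\ge1$. Let $t_y$ be their $\frac1{64}$-quantile with weights $\omega_j$. Obtain $\hat\Xi$ from $\Xi$ by zeroing the blocks with $\gamma_j<t_y$.
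3. Put $\varphi_i=\|B_{[i]}^TM^{-1/2}\hat\Xi\|_F^2$. If $\sum_iw_i\varphi_i<\frac1{32}$, end the round. Otherwise let $t_x$ be the $\frac12$-quantile of the values $\pi_i/\varphi_i$ with weights $w_i\varphi_i$, and put $t=\min\{t_x,t_y\}$.
4. Update simultaneously, for all $i$ and all $j\ge1$,
$$m_i\leftarrow\frac{m_i\pi_i}{\pi_i+t\varphi_i},\qquad\pi_i\leftarrow\pi_i+t\varphi_i,\qquad\mu_j\leftarrow\mu_j+\min\{\mu_j,\,2^{-11}t\omega_j\}.$$

---

**Choice of the parameters.** The input $\delta$ is a failure probability. The input $\varepsilon_0$ has the units of $F$, and choosing it too small costs only logarithmic factors. There is no step size to choose.

**Remark 1.** The algorithm is invariant under rescaling any primal block, so the units in which the features are measured do not affect it.

## 4 Convergence analysis

We write $\lesssim$ for inequality up to a universal constant, and put

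$$\Lambda(u)=\log_2\frac{2NpJ\,(\varepsilon_0+R_A(u)^2+R_K(u))}{\delta\,\varepsilon_0}.$$

### 4.1 Deterministic setting

**Theorem 1.** *Assume (A1)–(A3). There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $N\ge1$ and all $u\in\operatorname{dom}g$,*

$$F(x^N)-F(u)\lesssim\frac{\varepsilon_0+\Lambda(u)^2R_A(u)^2}{N^2}+\frac{\Lambda(u)^{3/2}R_K(u)}{N}. \tag{5}$$

*Let $\Lambda=\Lambda(x^\star)$. On $\mathcal E$, each of the first $N$ iterations uses one gradient, one proximal step for $h^*$, $O(\Lambda)$ proximal steps for $g$, and $O(\Lambda^4)$ products with $A$, $K$ and their transposes.*

Restarting converts growth conditions into faster rates. The step sizes that witness the growth condition may differ from point to point.

**Corollary 1.** *Let $\kappa_A\ge1$, $\kappa_K\ge0$ and $\Delta\ge F(0)-F^\star$ be given. Suppose that for every $x$ some minimizer $x^\star$ satisfies*

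$$R_A(x-x^\star)^2\le2\kappa_A(F(x)-F^\star),\qquad R_K(x-x^\star)^2\le2\kappa_K(F(x)-F^\star).$$

*Then restarted SF3X finds an $\varepsilon$-minimizer with probability at least $1-\delta$, using $\tilde O(\sqrt{\kappa_A}+\sqrt{\kappa_K/\varepsilon})$ gradients, proximal steps and products. The hidden factor is polylogarithmic in $p$, $J$, $\kappa_A$, $\kappa_K/\varepsilon$, $\Delta/\varepsilon$ and $1/\delta$.*

For $H\succ0$, let $\kappa^\star(H)$ be the least condition number of $D^{-1/2}HD^{-1/2}$ over positive diagonal matrices $D$.

**Corollary 2.** *Given $H\succ0$, a vector $e$, a number $\kappa\ge\kappa^\star(H)$ and $\varepsilon\in(0,1)$, one can find $x$ with*

$$\|x-H^{-1}e\|_H\le\varepsilon\|H^{-1}e\|_H$$

*with probability at least $1-\delta$. The method uses the diagonal of $H$ and $O(\sqrt\kappa\,\log^6(2p\kappa/(\varepsilon\delta)))$ products with $H$.*

The products with $A$ in Algorithm 2 supply information that gradients alone do not.

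**Proposition 1.** *Consider any deterministic method that makes at most $p-2$ queries of $(f,\nabla f)$. There is a function $f$ satisfying (A1) for a diagonal matrix $A$, not revealed to the method, such that $R_A(x^\star)^2\le2$ for some minimizer $x^\star$ and the output has error at least $1/8$.*

### 4.2 Stochastic setting

Suppose that step 2 receives $\nabla f(x_{md})+\xi^k$, where $\xi^k$ has mean zero given the past. Suppose also that for a known matrix $C$ with row blocks $C_j$,

$$\xi^k=\sum_jC_j^T\zeta_j^k,\qquad\|\zeta_j^k\|\le1. \tag{6}$$

Append the rows $\beta_kC$ to $B^k$, where $\beta_k=k^{3/2}\log_2(k+1)$. Give each new block a weight $\mu_j$ and count it in $J$. Add $\|C_{[i]}\|_F^2/p$ to $\pi_i^0$, and add $R_C(u)$ to $R_K(u)$ in the definition of $\Lambda(u)$.

**Theorem 2.** *Assume (A1)–(A3) and (6), and let $\Lambda=\Lambda(x^\star)$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that, for every $N$,*

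$$\mathbb E\big[(F(x^N)-F^\star)\mathbf 1_{\mathcal E}\big]\lesssim\frac{\varepsilon_0+\Lambda^2R_A(x^\star)^2}{N^2}+\frac{\Lambda^{3/2}R_K(x^\star)}N+\frac{\Lambda^{5/2}R_C(x^\star)}{\sqrt N}.$$

*The operation counts of Theorem 1 hold in expectation on $\mathcal E$.*

**Remark 2.** If $\|\xi^k\|\le\chi$, take $C=\chi I$ with one block, so that $R_C(x^\star)=\chi\|x^\star\|$. Condition (6) is stronger than the variance bound of Ko and Won (2019). In return, no estimate of $\|x^\star\|$ is needed.

### 4.3 Outline of the proofs

Let $\nu_i$ be the number of times $m_i$ is doubled in the first $N$ iterations. Let $Q$ be the total credit created by all these doublings. The central estimate is the following.

**Proposition 2.** *Suppose that gradients are exact and that every call of Rebalance achieves (4). Then, with $\mu$ and $\pi$ taken at the end of iteration $N$,*

$$S_N\big(F(x^N)-F(u)\big)\le\sum_j\mu_j+\sum_i(9\nu_i+1)\sqrt{\pi_i}\,\|u_i\|-\frac Q7. \tag{7}$$

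Rebalance can raise $\pi$ and $\mu$ only by spending credit. The negative term in (7) therefore absorbs the other two, up to the quantities in (5). Complete proofs are in the Supplementary Material.

## 5 Examples

In this section the primal blocks are single coordinates. By homogeneity, any $w,\mu\ge0$ with $BWB^T\preceq M$ give

$$R_B(u)^2\le\Big(\sum_iu_i^2/w_i\Big)\Big(\sum_j\mu_j\Big). \tag{8}$$

We always take $w_i=0$ when $u_i=0$.

### 5.1 Graph-guided sparse fused lasso

Let $S$ be the support of $u$. Taking $w_i=\|A_S\|^{-2}$ on $S$ gives $R_A(u)\le\|A_S\|\,\|u\|$.

Let $K$ be $\lambda$ times the incidence matrix of a graph. Take $w_i=|u_i|/(\lambda\deg i)$, and $\mu_e=\lambda(|u_i|+|u_{i'}|)$ for each edge $e=\{i,i'\}$. By Cauchy–Schwarz,

$$y^TKWK^Ty\le\sum_iw_i\lambda^2\deg(i)\sum_{e\ni i}y_e^2=y^TMy.$$

So (8) gives $R_K(u)\le\lambda\sum_i\deg(i)|u_i|$. Up to logarithmic factors and the $\varepsilon_0$ term, the rate is

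$$\frac{\|A_S\|^2\|x^\star\|^2}{N^2}+\frac{\lambda\sum_{i\in S}\deg(i)|x_i^\star|}{N},\qquad S=\operatorname{supp}x^\star.$$

Inactive features and the edges between them enter only through logarithms. No assumption on the design is needed.

### 5.2 Overlapping group elastic net

Let $K_ju=\lambda_ju_{G_j}$. Take $\mu_j=\lambda_j\|u_{G_j}\|$ and $1/w_i=\sum_{j:\,i\in G_j}\lambda_j^2/\mu_j$. Cauchy–Schwarz again gives $KWK^T\preceq M$, and both factors in (8) equal $\sum_j\lambda_j\|u_{G_j}\|$. Thus $L_K\Omega_X\Omega_Y$ is replaced by the value of the group penalty at the solution, for any pattern of overlaps.

### 5.3 PET image reconstruction

Let $f(x)=\frac12\|Ax-e\|^2$, where $A$ is entrywise nonnegative with nonzero columns, and constrain $x\ge0$. For $u\ge0$ take $w_i=u_i/(A^TAu)_i$. Applying Cauchy–Schwarz in each row,

$$\|AW^{1/2}v\|^2\le\sum_l(Au)_l\sum_{i:\,u_i>0}A_{li}\frac{w_iv_i^2}{u_i}\le\|v\|^2 .$$

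Hence $R_A(u)\le\|Au\|$. With a total variation penalty or without one, optimality along the ray through $x^\star$ gives $\|Ax^\star\|^2=2(F(0)-F^\star)$. The smooth term in (5) is therefore a relative error, and the penalty term is bounded as in §5.1.

Without the penalty, and if $0$ is not optimal, choose $\varepsilon_0=\max_i(A^Te)_{i,+}^2/(2\|A_{[i]}\|^2)$. Since $\|Ax\|^2\ge\sum_i\|A_{[i]}\|^2x_i^2$ for $x\ge0$, we have $\varepsilon_0\le F(0)-F^\star\le p\varepsilon_0$. Relative accuracy $\varepsilon$ then takes $\varepsilon^{-1/2}\operatorname{polylog}(p/(\varepsilon\delta))$ products, whatever the entries of $A$.

## 6 Discussion

Choosing a step size for every coordinate, with knowledge of the solution, improves the bound (2) by only a polylogarithmic factor over what an untuned method achieves. The search for these step sizes runs inside the accelerated iteration and never repeats a gradient evaluation.

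Several limitations remain. First, where the Euclidean geometry is already the best one, our bounds exceed those of Ko and Won (2019) by logarithmic factors. Second, we bound the primal objective and need $h$ to be Lipschitz, so hard constraints on $Kx$ are not covered. Third, the analysis assumes exact arithmetic, the constants are large, and we report no experiments.

## References

Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs, *STOC*.

Chen, Y., Lan, G. and Ouyang, Y. (2014). Optimal primal-dual methods for a class of saddle point problems, *SIAM J. Optim.* **24**: 1779–1814.

Condat, L. (2013). A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.* **158**: 460–479.

Diakonikolas, J., Li, C., Padmanabhan, S. and Song, C. (2022). A fast scale-invariant algorithm for non-negative least squares with non-negative data, *NeurIPS*.

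Duchi, J., Hazan, E. and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization, *JMLR* **12**: 2121–2159.

Ene, A., Nguyen, H. L. and Vladu, A. (2021). Adaptive gradient methods for constrained convex optimization and variational inequalities, *AAAI*.

Gao, W., Chu, Y.-C., Ye, Y. and Udell, M. (2024). Gradient methods with online scaling, arXiv preprint.

Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A. and Tian, K. (2023). Structured semidefinite programming for recovering structured preconditioners, *NeurIPS*.

Ji, Y. and Lan, G. (2026). Stochastic auto-conditioned fast gradient methods with optimal rates, arXiv:2604.06525.

Kempka, M., Kotłowski, W. and Warmuth, M. (2019). Adaptive scale-invariant online algorithms for learning linear models, *ICML*.

Ko, S. and Won, J.-H. (2019). Optimal minimization of the sum of three convex functions with a linear operator, *AISTATS*.

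Kreisler, I., Ivgi, M., Hinder, O. and Carmon, Y. (2024). Accelerated parameter-free stochastic optimization, *COLT*.

Kunstner, F., Portella, V. S., Schmidt, M. and Harvey, N. (2023). Searching for optimal per-coordinate step-sizes with multidimensional backtracking, *NeurIPS*.

Lan, G. and Li, T. (2024). Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers, arXiv preprint.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* **28**: 1302–1338.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions, *Math. Program.* **103**: 127–152.

Pock, T. and Chambolle, A. (2011). Diagonal preconditioning for first order primal-dual algorithms in convex optimization, *ICCV*.

Sadiev, A., Condat, L. and Richtárik, P. (2026). A unified primal-dual recipe for accelerating three-operator splitting methods, arXiv:2605.26985.

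Streeter, M. and McMahan, H. B. (2012). No-regret algorithms for unconstrained online convex optimization, *NeurIPS*.

Vũ, B. C. (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.* **38**: 667–681.

# Supplementary Material

## A Properties of Rebalance

Primes denote values after a round. Every round preserves $m_i\pi_i$, does not decrease $\pi_i$ or $\mu_j$, and does not increase $m_i$ or $w_i$.

**Lemma A.1.** *For each round there are $t\ge0$ and a matrix $\eta$ such that $\pi_i'-\pi_i=\|B_{[i]}^T\eta\|_F^2$ for all $i$, and*

$$\sum_i(m_i-m_i')\ge\frac t{128},\qquad\sum_j(\mu_j'-\mu_j)\le2^{-11}t,$$

$$\|\eta_0\|_F^2\le t,\qquad\|\eta_j\|_F^2\le2^{11}\log_2(\mu_j'/\mu_j)\quad(j\ge1).$$

*Proof.* If the round ends in step 3, take $t=0$ and $\eta=0$. Otherwise put $\eta=\sqrt t\,M^{-1/2}\hat\Xi$.

The indices with $\pi_i/\varphi_i\ge t_x$ carry at least half of $\sum_iw_i\varphi_i$, which is at least $1/32$. For these indices $t\varphi_i\le\pi_i$, so $m_i-m_i'\ge tw_i\varphi_i/2$. This gives the first inequality. The next two follow from $\sum_{j\ge0}\omega_j=1$ and $\mu_0=1$.

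If block $j\ge1$ was zeroed, then $\eta_j=0$. Otherwise $\gamma_j\ge t$, so $\mu_j'/\mu_j=1+t/\gamma_j$ and $\|\eta_j\|_F^2=2^{11}t/\gamma_j$. Now use $x\le\log_2(1+x)$ on $[0,1]$. ∎

**Lemma A.2.** *If the $c$-th call starts with $\|G\|^2\le32$, it achieves (4) with probability at least $1-\delta/(2c^2)$. If its rounds are continued indefinitely, it achieves (4) almost surely.*

*Proof.* Put $T_l=\operatorname{tr}(G^TG)^l$ and $\Psi=T_sT_{s+1}$. A round multiplies $G$ on both sides by diagonal contractions, so no singular value increases.

For $P\succeq0$, $0\preceq D\preceq I$ and an integer $l\ge1$,

$$\operatorname{tr}(D^{1/2}PD^{1/2})^l\le\operatorname{tr}(DP^l).$$

Indeed, Jensen's inequality gives $(v^TPv)^l\le v^TP^lv$ when $\|v\|\le1$. Apply it to $v=D^{1/2}e$ and sum over an orthonormal eigenbasis $\{e\}$ of $D^{1/2}PD^{1/2}$.

Define probability vectors from the diagonal blocks,

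$$\bar\omega_j=\operatorname{tr}[(GG^T)^s]_{jj}/T_s,\qquad\bar q_i=\operatorname{tr}[(G^TG)^{s+1}]_{ii}/T_{s+1}.$$

The trace inequality yields

$$\frac{T_s'}{T_s}\le\sum_{j\ge0}\frac{\mu_j}{\mu_j'}\,\bar\omega_j,\qquad\frac{T_{s+1}'}{T_{s+1}}\le\sum_i\frac{w_i'}{w_i}\,\bar q_i. \tag{9}$$

*Accuracy of the sketch.* Put $q_i=\|(G^T\Xi)_i\|_F^2$ and $q=\sum_iq_i$. Before $\Xi$ is normalized, each $\omega_j$ and each $q_i$ is a sum of $b$ independent copies of a nonnegative Gaussian quadratic form. Their means are $bT_s\bar\omega_j$ and $bT_{s+1}\bar q_i$.

By Laurent and Massart (2000, Lemma 1), a combination of independent $\chi_1^2$ variables with weights $\alpha\ge0$ deviates from its mean by more than $2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x$ with probability at most $2e^{-x}$. Take $x=b/50$ and a union bound. With probability at least $1/2$, all $n+J+1$ quantities lie between $2/3$ and $4/3$ times their means. On this event,

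$$\omega_j\le2\bar\omega_j,\qquad\frac{q_i}q\le2\bar q_i,\qquad q\ge\frac{T_{s+1}}{2T_s}\ge\frac12\Big(\frac{T_s}p\Big)^{1/s}\ge\frac{\|G\|^2}4 .$$

*Progress.* Suppose that this event occurs and that $\|G\|^2>1/4$. The zeroed blocks have weight less than $1/64$, so

$$\|G^T(\Xi-\hat\Xi)\|_F\le\|G\|/8\le\sqrt q/4.$$

Since $w_i\varphi_i=\|(G^T\hat\Xi)_i\|_F^2$, it follows that $\sum_iw_i\varphi_i\ge9q/16>1/32$. Hence the update is performed.

If $t=t_y$, then $\mu_j$ doubles on a set of $\omega$-weight at least $1/64$, and thus of $\bar\omega$-weight at least $1/128$. By (9), $\Psi'\le(1-1/256)\Psi$.

If $t=t_x$, let $\mathcal S=\{i:\pi_i\le t\varphi_i\}$. On this set $w_i'\le w_i/4$. The triangle inequality gives

$$\Big(\sum_{i\in\mathcal S}q_i\Big)^{1/2}\ge\Big(\frac{9q}{32}\Big)^{1/2}-\frac{\sqrt q}4\ge\frac{\sqrt q}4.$$

So $\mathcal S$ has $\bar q$-weight at least $1/32$, and again $\Psi'\le(1-1/256)\Psi$.

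*Conclusion.* Each round multiplies the expectation of $\Psi\mathbf 1\{\|G\|^2>1/4\}$ by at most $1-1/512$. Initially $\Psi\le p^232^{2s+1}$, whereas $\Psi>4^{-(2s+1)}$ as long as (4) fails. After $T$ rounds the failure probability is therefore at most $256^{2s+1}e^{-T/512}\le e^{12s+6-T/512}$. ∎

**The ideal run.** Initially (4) holds for $B^1$, because

$$\|M^{-1/2}B^1W^{1/2}\|_F^2\le\sum_i\frac{m^0}{\pi_i^0}\cdot\frac{pJ\pi_i^0}{\varepsilon_0}=\frac14.$$

Doubling credits multiplies $\|G\|^2$ by at most $2$. Replacing $B^k$ by $B^{k+1}$ multiplies it by at most $4$, or by at most $21$ in the stochastic setting. So Lemma A.2 applies to the first call and to any call that follows a successful one.

Define the *ideal run* by prolonging each call, when necessary, until (4) holds. It coincides with the actual run on an event $\mathcal E$ of probability at least $1-\sum_c\delta/(2c^2)\ge1-\delta$. From here on we analyze the ideal run.

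## B Proof of Proposition 2

Fix an iteration $k$. Superscripts $-$ and $+$ denote values at its start and end, and $\theta_i$ means $\theta_i^-$. Step 6 and the monotonicity of prices ensure that $\|\theta_i\|\le\sqrt{\pi_i}$ at all times. Define the minorant

$$\ell_k(x)=f(x_{md})+\langle\nabla f(x_{md}),x-x_{md}\rangle+g(x)+\langle Kx,y^k\rangle-h^*(y^k)\le F(x).$$

**Step 1: the passes terminate.** The definition of $d_i$ gives $-d_i(t)\in kv_i+k\,\partial g_i(a_i+td_i(t))$. Monotonicity of $\partial g_i$ and Cauchy–Schwarz imply

$$\big(\|d_i(t)\|-\|d_i(t')\|\big)\big(t\|d_i(t)\|-t'\|d_i(t')\|\big)\le0.$$

Hence $\|d_i(t)\|$ is nonincreasing in $t$, and $t\|d_i(t)\|$ is nondecreasing. The value $\tau_i$ never decreases, and the threshold in step 4(b) tends to infinity. So step 4 terminates. Below, $\tau_i$ is the final value and $d_i=d_i(\tau_i)$.

**Step 2: the step is stable.** Let $W^{(r)}$ be the value of $W$ at the start of pass $r$. Then $\operatorname{diag}(\tau_iI)\preceq\sum_rW^{(r)}/r^2$. Each $W^{(r)}$ satisfies (4) with $B^k$ and $M^+$, because shrinking rows or enlarging $M$ preserves (4). Since $\sum_rr^{-2}\le2$,

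$$\|A(z-a)\|^2+k^2\sum_j\frac{\|K_j(z-a)\|^2}{\mu_j^+}\le\frac12\sum_i\tau_i\|d_i\|^2. \tag{10}$$

**Step 3: a one-step inequality.** Put $U_0=H_0=0$ and

$$H_k=\max_y\Big\{S_k\big(\langle Kx^k,y\rangle-h^*(y)\big)-\frac12\sum_j\mu_j^+\|y_j\|^2\Big\},\qquad U_k=S_k(f+g)(x^k)+H_k.$$

By (A3), $S_kF(x^k)\le U_k+\frac12\sum_j\mu_j^+$.

We have $S_kx_{md}=S_{k-1}x^{k-1}+ka$ and $S_k(x^k-x_{md})=k(z-a)$. The point $y^k$ maximizes the expression in braces when $x^k$ and $\mu^+$ are replaced by $x_{md}$ and $\mu^-$. By strong concavity, the expression defining $H_k$ is at most

$$H_{k-1}+k\big(\langle Kz,y^k\rangle-h^*(y^k)\big)+k\langle K(z-a),y-y^k\rangle-\frac12\sum_j\Big[\mu_j^-\|y_j-y_j^k\|^2+(\mu_j^+-\mu_j^-)\|y_j\|^2\Big].$$

Since $\|y_j^k\|\le1$, we have $\|y_j\|^2\ge\frac12\|y_j-y_j^k\|^2-1$. Maximizing over $y$ gives

$$H_k\le H_{k-1}+k\big(\langle Kz,y^k\rangle-h^*(y^k)\big)+k^2\sum_j\frac{\|K_j(z-a)\|^2}{\mu_j^+}+\frac12\sum_j(\mu_j^+-\mu_j^-).$$

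For $f+g$, use (A1), convexity, and $k^2/(2S_k)\le1$. Together with (10), this gives

$$U_k\le U_{k-1}+k\ell_k(z)+\frac12\sum_i\tau_i\|d_i\|^2+\frac12\sum_j(\mu_j^+-\mu_j^-).$$

Since $-d\in k\,\partial\ell_k(z)$,

$$k\ell_k(z)\le kF(u)+\langle d,u-z\rangle. \tag{11}$$

Substitute $z_i=w_i^-\theta_i+\tau_id_i$, and define

$$E_i=\tfrac12w_i^-\|\theta_i+d_i\|^2+\tfrac12(\tau_i-w_i^-)\|d_i\|^2,\qquad P_k=\sum_i\Big(\tfrac12w_i^+\|\theta_i^+\|^2-\langle\theta_i^+,u_i\rangle\Big),$$

with $P_0=0$. The result is

$$U_k-U_{k-1}-kF(u)\le\frac12\sum_j(\mu_j^+-\mu_j^-)+P_{k-1}+\sum_i\big(\langle\theta_i+d_i,u_i\rangle-E_i\big). \tag{12}$$

If $i\notin I_k$, then $\tau_i=w_i^-\ge w_i^+$ and $\theta_i^+=\theta_i+d_i$. Its term in the last sum is therefore at most the negative of its term in $P_k$. If $i\in I_k$, its term in $P_k$ is zero.

**Step 4: restarted blocks earn their credit.** Let $i\in I_k$ be removed in pass $r$, so that $m_i$ is doubled $r$ times. The removal test gives

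$$\|\theta_i+d_i\|\le(4r+5)\sqrt{\pi_i^+}\le9r\sqrt{\pi_i^+}. \tag{13}$$

Write $m^{(l)},\pi^{(l)},w^{(l)}$ for the values of this block at the start of pass $l\le r$. We claim that

$$E_i\ge\tfrac12r^2\tau_i\pi^{(r)}. \tag{14}$$

For $r=1$ this follows from the definition of $I_k$. For $r\ge2$, let $\tilde\tau$ be the step size at the start of pass $r-1$. The block survived that pass, so $\|d_i(\tilde\tau)\|>4r\sqrt{\pi^{(r)}}$. Also $w^{(r)}\le2w^{(r-1)}\le2(r-1)^2\tilde\tau$, so $\tilde\tau\le\tau_i\le2\tilde\tau$. By Step 1, $\|d_i\|>2r\sqrt{\pi^{(r)}}$, and hence $\|\theta_i+d_i\|>r\sqrt{\pi^{(r)}}$. This proves (14).

The product $m_i\pi_i$ doubles in each pass, and $w^{(l)}\le r^2\tau_i$ for all $l\le r$. Therefore

$$(m^{(l)})^2=w^{(l)}\,m^{(l)}\pi^{(l)}=2^{l-r}w^{(l)}w^{(r)}(\pi^{(r)})^2\le2^{l-r}(2E_i)^2.$$

The credit created for this block in this iteration thus satisfies

$$\sum_{l\le r}m^{(l)}\le\frac{2E_i}{1-2^{-1/2}}\le7E_i. \tag{15}$$

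**Step 5: summation.** Sum (12) over $k\le N$, using (13) and (15). For each block, the values of $r$ add up to $\nu_i$, and prices never decrease. Finally use $-P_N\le\sum_i\sqrt{\pi_i}\|u_i\|$ and $S_NF(x^N)\le U_N+\frac12\sum_j\mu_j$. This gives (7). ∎

## C Proofs of Theorems 1 and 2

**Lemma C.1.** *If $\|\eta_j\|_F^2\le\zeta$ for every row block $j$ of $B$, then*

$$\sum_i\|u_i\|\,\|B_{[i]}^T\eta\|_F\le\sqrt\zeta\,R_B(u).$$

*Moreover, $\sum_i\|u_i\|\,\|B_{[i]}\|_F\le\sqrt p\,R_B(u)$.*

*Proof.* Let $(\bar w,\bar\mu)$ be feasible in (1). Then

$$\sum_i\bar w_i\|B_{[i]}^T\eta\|_F^2=\operatorname{tr}(\eta^TB\bar WB^T\eta)\le\sum_j\bar\mu_j\|\eta_j\|_F^2\le\zeta.$$

Also $\|B\bar W^{1/2}\|\le1$, so $\sum_i\bar w_i\|B_{[i]}\|_F^2\le p$. Apply Cauchy–Schwarz and take the infimum. ∎

**Proof of Theorem 1.** Put $\bar Q=Q+\varepsilon_0$ and $\hat\Lambda=\log_2(2NpJ\bar Q/\varepsilon_0)$. The initial credit is at most $\varepsilon_0$, so Rebalance spends at most $\bar Q$ in total. Summing Lemma A.1 over all rounds gives

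$$\sum t\le128\bar Q,\qquad\sum_j\mu_j\le\varepsilon_0+\bar Q/16. \tag{16}$$

Concatenate the matrices $\eta$ of all rounds horizontally. Call the rows belonging to $A$ and to $K$ respectively $\eta^A$ and $\eta^K$. Lemma A.1 and (16) give $\|\eta^A\|_F^2\lesssim\bar Q$, and $\|\eta_j^K\|_F^2\lesssim\hat\Lambda$ for every $j$. By the triangle inequality,

$$\sqrt{\pi_i}\le\sqrt{\pi_i^0}+\|A_{[i]}^T\eta^A\|_F+(N+1)\|K_{[i]}^T\eta^K\|_F. \tag{17}$$

Lemma C.1 now yields

$$\sum_i\sqrt{\pi_i}\,\|u_i\|\lesssim\bar Q^{1/2}R_A(u)+N\hat\Lambda^{1/2}R_K(u).$$

Inequality (17) also gives $\pi_i/\pi_i^0\lesssim p\bar Q/\varepsilon_0+N^2pJ\hat\Lambda$. Since $m_i\le\bar Q$ and $m_i\pi_i=2^{\nu_i}m^0\pi_i^0$, we conclude that $\nu_i\lesssim\hat\Lambda$.

Insert these bounds and (16) into (7). Use $\frac17-\frac1{16}\ge\frac1{13}$, and apply Young's inequality to $\hat\Lambda\bar Q^{1/2}R_A(u)$. For a universal constant $c_1$,

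$$S_N\big(F(x^N)-F(u)\big)+\frac{\bar Q}{26}\le c_1\big(\varepsilon_0+\hat\Lambda^2R_A(u)^2+N\hat\Lambda^{3/2}R_K(u)\big).$$

It remains to remove $\bar Q$ from the logarithm. Let $X=\varepsilon_0+R_A(u)^2+NR_K(u)$ and $L=\max\{0,\log_2(\bar Q/X)\}$. Then $\hat\Lambda\lesssim\Lambda(u)+L$. For any constant $c_2$ there is a constant $c_3$ with $c_2X(1+L^2)\le\bar Q/52+c_3X$. Hence

$$S_N\big(F(x^N)-F(u)\big)+\frac{\bar Q}{52}\le c_4\big(\varepsilon_0+\Lambda(u)^2R_A(u)^2+N\Lambda(u)^{3/2}R_K(u)\big), \tag{18}$$

which proves (5).

For the operation counts, take $u=x^\star$ in (18). This bounds $\bar Q$ and gives $\hat\Lambda\lesssim\Lambda$. An iteration has at most $1+\max_i\nu_i\lesssim\Lambda$ passes. On $\mathcal E$, each pass makes one call with $O(\Lambda)$ rounds, and a round uses $O(sb)=O(\Lambda^2)$ products. ∎

**Proof of Theorem 2.** The left side of (10) gains the terms $\beta_k^2\|C_j(z-a)\|^2/\mu_j^+$. The right side of (11) gains $k\langle\xi^k,u-z\rangle$. By (6) and Young's inequality,

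$$k\langle\xi^k,u-z\rangle\le k\langle\xi^k,u-a\rangle+\sum_j\Big(\frac{\beta_k^2\|C_j(z-a)\|^2}{\mu_j^+}+\frac{k^2\mu_j^+}{4\beta_k^2}\Big),$$

where the sum runs over the blocks of $C$. The first terms in this sum are absorbed by the extended (10). The second are covered by $\sum_j\mu_j$ in (7), because $\sum_kk^2/\beta_k^2\le2$. So (7) holds for $u=x^\star$ with the additional term

$$\mathcal M_N=\sum_{k\le N}k\langle\xi^k,x^\star-a^k\rangle,$$

where $a^k$ is the point $a$ of iteration $k$.

Inequality (17) gains the term $\beta_{N+1}\|C_{[i]}^T\eta^C\|_F$. The preceding proof then applies with $NR_K$ replaced by $NR_K+\beta_NR_C$. It yields (18) with this replacement and with $\mathcal M_N$ added on the right.

Each $a^k$ is determined before $\xi^k$ is drawn. It is also bounded by a deterministic constant, by induction. If $a^1,\dots,a^N$ are bounded, then so is $\mathcal M_N$, hence so is $\bar Q$ by (18), and $\|a_i^{N+1}\|\le\bar Q/\sqrt{\pi_i^0}$. Therefore $\mathbb E\mathcal M_N=0$.

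Taking expectations and using $\beta_N/N^2\le\Lambda/\sqrt N$ proves the bound for the ideal run. It transfers to the actual run on $\mathcal E$ because $F(x^N)\ge F^\star$. The same inequality bounds $\mathbb E\bar Q$, so Markov's inequality gives $\mathbb E\hat\Lambda^4\lesssim\Lambda^4$. The operation counts follow. ∎

## D Remaining proofs

**Proof of Corollary 1.** Suppose the current point has error at most $\Delta'$. Move the origin to it and run SF3X with $\varepsilon_0=\Delta'$. By (5), the new error is at most a constant times

$$\Lambda^2\kappa_A\Delta'/N^2+\Lambda^{3/2}\sqrt{\kappa_K\Delta'}/N.$$

This is at most $\Delta'/2$ for some $N=\tilde O(\sqrt{\kappa_A}+\sqrt{\kappa_K/\Delta'})$. Repeat $\lceil\log_2(\Delta/\varepsilon)\rceil$ times, dividing $\delta$ equally among the runs. ∎

**Proof of Corollary 2.** Take $F(x)=\frac12x^THx-e^Tx$, $A=H^{1/2}$ and $K=0$. There is a diagonal $D$ with $D/\kappa\preceq H\preceq D$. Choosing $W=D^{-1}$ in (1) gives

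$$R_A(x-x^\star)^2\le\kappa\|x-x^\star\|_H^2=2\kappa(F(x)-F^\star).$$

Put $\Delta=\frac\kappa2\sum_ie_i^2/H_{ii}$. Since $D_{ii}\ge H_{ii}$ and $e_i^2/H_{ii}\le e^TH^{-1}e$,

$$F(0)-F^\star\le\Delta\le p\kappa\,(F(0)-F^\star).$$

Thus $\lceil\log_2(p\kappa/\varepsilon^2)\rceil$ restarts suffice. Each has $O(\Lambda\sqrt\kappa)$ iterations of cost $O(\Lambda^4)$, with $\Lambda\lesssim\log(2p\kappa/(\varepsilon\delta))$.

The square root of $H$ is never needed. We have $\|A_{[i]}\|^2=H_{ii}$. In Rebalance, $t_y=\infty$ and $\hat\Xi=\Xi$. With $V=W^{1/2}(W^{1/2}HW^{1/2})^{(s-1)/2}Z$, the required quantities are $\varphi_i=\|(HV)_i\|^2/\operatorname{tr}(V^THV)$. ∎

**Proof of Proposition 1.** Regard the output as query number $p-1$, and put $\Gamma=10p^2$. At query $x^t$, choose a previously unused index $i_t$ that maximizes $|x_i^t|$ among the unused indices. Define

$$\psi_t(x)=\max\Big\{0,\ \max_{l\le t}\big(\Gamma|x_{i_l}|-4l\big)\Big\},\qquad\bar\psi_t(x)=\min_v\Big\{\psi_t(v)+\frac{\Gamma^2}2\|v-x\|^2\Big\}.$$

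Answer the query according to $f_t(x)=\frac12(\sum_ix_i-1)^2+\bar\psi_t(x)$.

The function $\psi_t$ is $\Gamma$-Lipschitz. So the minimizer $v$ lies within $1/\Gamma$ of $x$, and $\bar\psi_t\ge\max\{0,\psi_t-\frac12\}$. Within distance $2/\Gamma$ of $x^t$, every piece with $l>t$ is dominated by piece $t$. Hence $f:=f_{p-1}$ agrees with $f_t$ near $x^t$, and all answers are consistent with $f$.

Let $i^\star$ be the remaining index, and let $x^\star$ be the corresponding coordinate vector. Then $f(x^\star)=0=\min f$. The function $\bar\psi_{p-1}$ is $\Gamma^2$-smooth and does not depend on $x_{i^\star}$. So (A1) holds with $A^TA$ diagonal, equal to $2$ at $i^\star$ and to $2p+\Gamma^2$ elsewhere. This gives $R_A(x^\star)^2\le2$.

Let $x$ be the output. If $\sum_ix_i\le\frac12$, then $f(x)\ge\frac18$. Otherwise $\max_i|x_i|>1/(2p)$. The choice of $i_{p-1}$ ensures that this maximum is attained at a used index. Then $f(x)\ge5p-4p-\frac12\ge\frac18$. ∎
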